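# A short proof of fixed point stability for Lipschitzian sparse decomposition

Claude

*Autonomous unpublished manuscript*

**Keywords:** Underdetermined linear systems; Sparse recovery; Lipschitzian mappings; Smooth $\ell_0$-minimization; Asymptotic stability

**Abstract.** The LiMapS iteration seeks sparse solutions of a full-rank underdetermined linear system by alternating a shrinkage with an orthogonal projection. Adamo, Grossi, Lanzarotti and Lin proved that, for a fixed shrinkage parameter, a local minimum of the associated smooth $\ell_0$ problem is a locally asymptotically stable fixed point whenever its reduced Hessian is positive definite. This note derives their theorem, with a geometric rate, from one application of the Cauchy–Schwarz inequality to scalar difference quotients. The proof needs no Jacobian matrix, eigenvalue, mean value inequality or linearization theorem. A separate complement, which is not elementary and relies on a theorem of Ax, removes the Hessian assumption from the stability statement.

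## 1. Introduction

Let $\Phi$ be a real $n\times m$ matrix of rank $n<m$, and let $s\in\mathbb R^n$ be a signal. Sparse decomposition asks for a representation of $s$ by as few columns of $\Phi$ as possible:

$$\min_{\alpha\in\mathbb R^m}\|\alpha\|_0\quad\text{subject to}\quad \Phi\alpha=s, \tag{$P_0$}$$

where $\|\alpha\|_0$ counts the non-zero entries of $\alpha$.

Since $(P_0)$ is NP-hard [2], it is usually approached by greedy selection [3], by convex relaxation [4], or by smoothing the objective [5]. The LiMapS method of Adamo, Grossi, Lanzarotti and Lin [1] belongs to the last family. It iterates a mapping $G_\lambda$, recalled in Section 2, which is tied to the problem

$$\min_{\Phi\alpha=s} J_\lambda(\alpha),\qquad J_\lambda(\alpha)=\sum_{i=1}^m g_\lambda(\alpha_i),\qquad g_\lambda(x)=1-e^{-\lambda|x|}(1+\lambda|x|). \tag{$P_{J0}$}$$

The main theorem of that paper [1, Theorem 2] concerns a fixed $\lambda>0$. It states that a local minimum of $(P_{J0})$ with positive definite reduced Hessian is an asymptotically stable fixed point of $G_\lambda$. The proof conjugates $G_\lambda$ to a system on $\mathbb R^{m-n}$, linearizes it, bounds the eigenvalues by a Rayleigh quotient, and invokes the principle of linearized stability.

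A shorter proof is implicit in the optimization literature, because $G_\lambda$ is a gradient step for $J_\lambda$ on the feasible set. Local convergence of such steps is classical: see Ostrowski's theorem [7, Section 10.1], Polyak [8, Section 1.4] and Nesterov [9, Theorem 1.2.4]. Vu and Raich [10] treat projected steps for least squares. The shortest version we know, written out for instance by Bégout et al. [11, Lemma 4.1], bounds the spectrum of the symmetric Jacobian on a ball and deduces that the step is a contraction there. All these arguments first control a linear operator and then transfer the estimate to the nonlinear mapping.

Here the nonlinear mapping is estimated directly, one coordinate at a time. The contributions are the following.

- A contraction estimate for $G_\lambda$, proved by a single chain of inequalities (Lemma 1).
- A self-contained proof of [1, Theorem 2] under its original assumptions, with geometric convergence (Theorem 1).
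- Two complements, on which that proof does not depend. The first is a short proof of the smooth $\ell_1$ result [1, Theorem 3] at regular points (Proposition 1). The second uses two deep cited results to show that, for fixed $\lambda$, degenerate local minima of $(P_{J0})$ are also asymptotically stable (Theorem 2).

The ingredients of the short proof are familiar. Bounding a non-negative bilinear form by its quadratic form is a standard use of the Cauchy–Schwarz inequality. The Hessian of a smooth $\ell_0$ functional is treated as a weighted sum of squares on $\ker\Phi$ both in [1] and in the analysis of SL0 by Mohimani et al. [6, Lemma 1]. The simplification comes from taking bounds on the difference quotients of the shrinkage as the weights, so that nothing has to be linearized.

Section 1.1 sets the notation. Sections 2 and 3 contain the whole proof of the main theorem, Section 4 contains the complements, and Section 5 concludes.

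### 1.1. Notation and basic notions

Throughout, $\lambda>0$ is fixed and arbitrary, and $\|\cdot\|$ is the Euclidean norm. We write $\mathcal A=\{\alpha:\Phi\alpha=s\}$ for the feasible set, $P$ for the orthogonal projector onto $\ker\Phi$, and $\nu=\Phi^\dagger s$ for the point of $\mathcal A$ orthogonal to $\ker\Phi$. Thus $\alpha=P\alpha+\nu$ for every $\alpha\in\mathcal A$.

A fixed point $\alpha^*$ of a self-mapping of $\mathcal A$ is *stable* if each neighborhood of $\alpha^*$ contains all orbits that start close enough to $\alpha^*$. It is (locally) *asymptotically stable* if, in addition, all orbits that start close enough converge to $\alpha^*$.

The *reduced Hessian* is the Hessian of $\Gamma_\lambda(x)=J_\lambda(\nu+\sum_k x_ka_k)$, where $\{a_k\}$ is an orthonormal basis of $\ker\Phi$. Its quadratic form is the second directional derivative. Hence it is positive definite at the point corresponding to $\alpha^*$ exactly when

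$$\frac{d^2}{d\tau^2}J_\lambda(\alpha^*+\tau w)\Big|_{\tau=0}>0\qquad\text{for all } w\in\ker\Phi\setminus\{0\}. \tag{1}$$

## 2. Shrinkage and projection mappings

The shrinkage of [1] and its coordinatewise extension are

$$f_\lambda(x)=x\,(1-e^{-\lambda|x|}),\qquad F_\lambda(\alpha)=(f_\lambda(\alpha_1),\dots,f_\lambda(\alpha_m))^T.$$

Differentiation gives, for every real $x$ including $x=0$,

$$g_\lambda'(x)=\lambda^2\,(x-f_\lambda(x)),\qquad f_\lambda'(x)=(1-e^{-\lambda|x|})+\lambda|x|e^{-\lambda|x|}\ge0. \tag{2}$$

One LiMapS step is the mapping $G_\lambda:\mathcal A\to\mathcal A$ defined by

$$G_\lambda(\alpha)=PF_\lambda(\alpha)+\nu=\alpha-P(\alpha-F_\lambda(\alpha)). \tag{3}$$

The shrinkage can expand differences in individual coordinates. The next lemma shows that it is enough to control a weighted average of these expansions on $\ker\Phi$.

**Lemma 1.** *Let $\alpha,\beta\in\mathcal A$, and let $c_1,\dots,c_m,q\ge0$ satisfy*

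*(a) $|f_\lambda(\alpha_i)-f_\lambda(\beta_i)|\le c_i|\alpha_i-\beta_i|$ for all $i$;*

*(b) $\sum_i c_iw_i^2\le q\|w\|^2$ for all $w\in\ker\Phi$.*

*Then $\|G_\lambda(\alpha)-G_\lambda(\beta)\|\le q\|\alpha-\beta\|$.*

**Proof.** Both $u=\alpha-\beta$ and $v=G_\lambda(\alpha)-G_\lambda(\beta)$ lie in $\ker\Phi$, and $v$ is the orthogonal projection of $F_\lambda(\alpha)-F_\lambda(\beta)$ onto $\ker\Phi$. By (a), the Cauchy–Schwarz inequality and (b),

$$\|v\|^2=\langle F_\lambda(\alpha)-F_\lambda(\beta),v\rangle\le\sum_i c_i|u_i||v_i|\le\Big(\sum_i c_iu_i^2\Big)^{1/2}\Big(\sum_i c_iv_i^2\Big)^{1/2}\le q\|u\|\|v\|.\qquad\square$$

## 3. Stability of minima

The following is [1, Theorem 2], with a rate of convergence added.

**Theorem 1.** *Fix $\lambda>0$, and let $\alpha^*$ be a local minimum of $(P_{J0})$ with positive definite reduced Hessian. Then $G_\lambda(\alpha^*)=\alpha^*$, and there exist $\delta>0$ and $0<q<1$ such that*

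$$\|G_\lambda^t(\alpha)-\alpha^*\|\le q^t\|\alpha-\alpha^*\|\qquad(t=0,1,2,\dots) \tag{4}$$

*for all $\alpha\in\mathcal A$ with $\|\alpha-\alpha^*\|<\delta$. In particular, $\alpha^*$ is an asymptotically stable fixed point of $G_\lambda$.*

**Proof.** Let $w\in\ker\Phi$. By (2), the first two derivatives of $\tau\mapsto\lambda^{-2}J_\lambda(\alpha^*+\tau w)$ at $0$ are

$$\langle\alpha^*-F_\lambda(\alpha^*),w\rangle\qquad\text{and}\qquad\|w\|^2-\sum_i f_\lambda'(\alpha_i^*)\,w_i^2 .$$

The first vanishes for every such $w$, because $\alpha^*$ is a local minimum. Hence $G_\lambda(\alpha^*)=\alpha^*$ by (3).

The second is positive on the unit sphere of $\ker\Phi$, by (1). As this sphere is compact, the second derivative is at least $2\varepsilon\|w\|^2$ for some $0<\varepsilon<1$ independent of $w$. Thus (b) holds with

$$c_i=f_\lambda'(\alpha_i^*)+\varepsilon,\qquad q=1-\varepsilon .$$

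Since $0\le f_\lambda'(\alpha_i^*)<c_i$, the definition of the derivative gives $\delta>0$ such that (a) holds with $\beta=\alpha^*$ whenever $\|\alpha-\alpha^*\|<\delta$. For such $\alpha\in\mathcal A$, Lemma 1 yields

$$\|G_\lambda(\alpha)-\alpha^*\|\le q\|\alpha-\alpha^*\|<\delta,$$

and (4) follows by induction. $\square$

**Remark 1 (Comparison with the classical proof).** The proof above shares with the classical one the first-order condition, the bound $f'_\lambda\ge0$ (that is, $g_\lambda''\le\lambda^2$) and the final induction. In between, the classical route [7–9,11] has four steps:

1. Write $G_\lambda$ as a gradient step on $\mathcal A$ and express its Jacobian through the reduced Hessian.
2. Locate the spectrum of that Jacobian.
3. Convert the spectral bound into a bound on an operator norm, by the spectral theorem or by constructing an adapted norm.
4. Return to $G_\lambda$, either by continuity of the Hessian and the vector mean value inequality, or by estimating a Taylor remainder.

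Here these steps are replaced by the choice of $\varepsilon$, the definition of a scalar derivative and the one displayed line of Lemma 1. That lemma contains no linearization. Its proof uses no property of $f_\lambda$ other than (a), so it holds equally for a non-differentiable or discontinuous shrinkage.

**Remark 2 (Explicit constants).** Under the assumptions of Theorem 1, let $\mu\in(0,1]$ be the minimum of $1-\sum_if'_\lambda(\alpha_i^*)w_i^2$ over unit vectors $w\in\ker\Phi$. The function $f'_\lambda$ is continuous, and for $x\neq0$

$$|f''_\lambda(x)|=\lambda\,\big|2-\lambda|x|\big|\,e^{-\lambda|x|}\le2\lambda.$$

The difference quotient of $f_\lambda$ between $\alpha_i^*$ and $\alpha_i$ therefore lies between $0$ and $f'_\lambda(\alpha_i^*)+\lambda|\alpha_i-\alpha_i^*|$. Taking $c_i=f'_\lambda(\alpha_i^*)+\lambda\delta$ in Lemma 1 gives (4) for every $0<\delta<\mu/\lambda$, with $q=1-\mu+\lambda\delta$. So $\alpha^*$ attracts the open ball of radius $\mu/\lambda$ around it in $\mathcal A$. A radius of the same form appears in [9, Theorem 1.2.4].

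## 4. Isolated fixed points

The proof of the main theorem is now complete. This section gives two complements, both obtained by showing that fixed points of $G_\lambda$ are isolated. By (3), the fixed points are the zeros of the $C^1$ mapping

$$H_\lambda:\mathbb R^m\to\mathbb R^{2m},\qquad H_\lambda(\alpha)=\big(P(\alpha-F_\lambda(\alpha)),\ (I-P)\alpha-\nu\big).$$

### 4.1. The smooth $\ell_1$ problem

Adamo et al. also study the problem

$$\min_{\alpha\in\mathbb R^m}\|F_\lambda(\alpha)\|_1\quad\text{subject to}\quad H_\lambda(\alpha)=0. \tag{$P_{J1}$}$$

A feasible point is called *regular* if the derivative of $H_\lambda$ there has rank $m$ [1, Remark 5]. Their Theorem 3 states that a regular stationary point is a strict local minimum, for large $\lambda$ and under a condition on the Lagrange multipliers. Regularity alone is enough.

**Proposition 1.** *For every $\lambda>0$, a regular feasible point $\alpha^*$ of $(P_{J1})$ is isolated in the feasible set, and hence is a strict local minimum.*

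**Proof.** The derivative of $H_\lambda$ at $\alpha^*$ is injective, so $\|H_\lambda(\alpha^*+u)\|\ge c\|u\|-o(\|u\|)$ for some $c>0$. Therefore no other point near $\alpha^*$ is feasible. $\square$

The objective function plays no role in this argument.

### 4.2. Degenerate minima

Condition (1) can fail at a local minimum of $(P_{J0})$. For $\lambda=1$, $\Phi=(1\ \ 1)$, $s=2$ and $|\tau|<1$,

$$J_1(1+\tau,1-\tau)=2-\frac{4\cosh\tau-2\tau\sinh\tau}{e}=2-\frac4e+\frac{\tau^4}{6e}+O(\tau^6).$$

Such minima are outside the scope of [1, Theorem 2]. To treat them we quote two results.

- **Curve selection** [12]. Let $Z$ be the common zero set of finitely many real analytic functions on $\mathbb R^m$, and let $p$ be a non-isolated point of $Z$. Then there is a non-constant real analytic curve $\gamma:(-\eta,\eta)\to Z$ with $\gamma(0)=p$.
- **Ax's theorem** [13]. Let $k\ge1$, and let $y_1,\dots,y_k\in\mathbb C[[\tau]]$ have zero constant term and be linearly independent over $\mathbb Q$. Then $\mathbb C(y_1,\dots,y_k,e^{y_1},\dots,e^{y_k})$ has transcendence degree at least $k+1$ over $\mathbb C$.

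Ax's theorem has recently been used to exclude curves of critical points of Gaussian mixtures. See Okuno [14], who attributes the idea to Wang (2026), and Améndola and Rodriguez [15]. The next lemma applies the same method to $G_\lambda$.

**Lemma 2.** *For every fixed $\lambda>0$, each fixed point of $G_\lambda$ is isolated among the fixed points.*

**Proof.** Suppose that fixed points different from $\alpha^*$ converge to $\alpha^*$. Infinitely many of them lie in one closed orthant, on which $|\alpha_i|=\sigma_i\alpha_i$ with $\sigma_i\in\{-1,1\}$. Put $D(\alpha)=\operatorname{diag}(e^{\lambda\sigma_i\alpha_i})$. Then $\alpha^*$ is a non-isolated point of

$$Z=\{\alpha\in\mathbb R^m:\ \Phi\alpha=s,\ \ PD(\alpha)^{-1}\alpha=0\}.$$

For $\alpha\in Z$, the second equation gives $\alpha=D(\alpha)\Phi^Tz$ for some $z\in\mathbb R^n$. Since $\Phi D(\alpha)\Phi^T$ is positive definite, the first equation then gives

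$$\alpha=D(\alpha)\Phi^T\big(\Phi D(\alpha)\Phi^T\big)^{-1}s. \tag{5}$$

Choose a non-constant analytic curve $\gamma$ in $Z$ with $\gamma(0)=\alpha^*$, and set $y_i=\lambda\sigma_i(\gamma_i-\alpha_i^*)$. These power series have zero constant term and are not all zero. The diagonal entries of $D(\gamma)$ are constant multiples of the $e^{y_i}$. By (5) and Cramer's rule, every $y_i$ belongs to the field $K=\mathbb C(e^{y_1},\dots,e^{y_m})$.

Renumber so that $y_1,\dots,y_k$ is a basis of the $\mathbb Q$-span of $y_1,\dots,y_m$. Each $e^{y_i}$ has a positive integer power that is a product of integer powers of $e^{y_1},\dots,e^{y_k}$. Hence $K$ has transcendence degree at most $k$. Since $K$ contains $y_1,\dots,y_k$ and their exponentials, this contradicts Ax's theorem. $\square$

What remains is the standard Lyapunov argument known as the capture theorem [16, Section 1.2].

**Theorem 2.** *For every fixed $\lambda>0$, every local minimum $\alpha^*$ of $(P_{J0})$ is an asymptotically stable fixed point of $G_\lambda$.*

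**Proof.** Every local minimum is a fixed point, by the first step in the proof of Theorem 1. By (2) and (3), we have $g''_\lambda\le\lambda^2$ and $G_\lambda(\alpha)-\alpha=-\lambda^{-2}P\nabla J_\lambda(\alpha)$. Taylor's formula therefore gives

$$J_\lambda(G_\lambda(\alpha))\le J_\lambda(\alpha)-\frac{\lambda^2}{2}\|G_\lambda(\alpha)-\alpha\|^2\qquad(\alpha\in\mathcal A). \tag{6}$$

Let $B\subset\mathcal A$ be any sufficiently small closed ball centered at $\alpha^*$. By Lemma 2, it contains no other fixed point. Moreover $J_\lambda>J_\lambda(\alpha^*)$ on $B\setminus\{\alpha^*\}$, because a nearby point with the same value would also be a local minimum, hence a fixed point.

By continuity, there is a smaller concentric open ball $B'$ with $G_\lambda(B')\subset B$. Put

$$b=\min_{B\setminus B'}J_\lambda>J_\lambda(\alpha^*),\qquad U=\{\alpha\in B:J_\lambda(\alpha)<b\}.$$

Then $U\subset B'$ is a neighborhood of $\alpha^*$ in $\mathcal A$, and $G_\lambda(U)\subset U$ by (6). Since $B$ can be arbitrarily small, $\alpha^*$ is stable.

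Along an orbit in $U$, the steps tend to zero by (6) and $J_\lambda\ge0$. Every cluster point is thus a fixed point in the compact set $B$, so the orbit converges to $\alpha^*$. $\square$

## 5. Conclusions

At a local minimum of $(P_{J0})$, positive definiteness of the reduced Hessian says that the slopes of the shrinkage, weighted by the squared entries of any unit vector of $\ker\Phi$, average to less than one. The errors before and after a LiMapS step both lie in $\ker\Phi$, so the Cauchy–Schwarz inequality turns this condition directly into a contraction. This proves the stability theorem of [1]. With Ax's theorem and curve selection, stability extends to degenerate local minima, for which no rate is claimed.

All these results are local and concern a fixed $\lambda$. They do not determine which point is reached when $\lambda$ increases along the iteration, or whether that point solves $(P_0)$. An elementary proof of Lemma 2 would also be of interest.
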